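\documentclass{article}
\usepackage{fullpage,booktabs,natbib,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\top}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Sample Complexity of Learning Parities\\ with Minimum-Norm ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a minimum-norm ReLU network needs to learn a parity of $k$ out of $d$ bits. For two-layer networks, Ardeshir, Hsu and Sanford placed this number between roughly $dk$ and $dk^2$ and left the gap open. We show that it is $\Theta(dk^2)$, with no logarithmic factors. We then add linear layers, which change the norm of a function but not the set of functions that can be represented. At any fixed total depth $L$, the sample complexity is $dk^{2/(L-1)}+k^2$ up to logarithmic factors. For the parity of all $d$ bits, one linear layer lowers the exponent of $d$ from three to two. The exponent stays at two for every depth $o(\log d)$, and it is one at logarithmic depth. The fixed-depth law holds for every Boolean target that can be approximated with polynomial norm, with $k$ replaced by that norm. The lower bounds hold for every strength of weight decay.
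\end{abstract}

\section{Introduction}

A basic problem in the theory of overparameterized networks is to say when a preference for small weights leads to learning. A wide network can fit its training set by computing the target function, or by memorizing the labels. Weight decay selects whichever is cheaper. The price of a function is its \emph{representation cost}, the least squared weight norm with which the network can compute it. Bounds based on this cost say how many samples are enough, but they do not say how many a particular target needs.

Parities are the standard test case. They can be learned from $O(d)$ samples by solving linear equations modulo two. \citet{ardeshir2023} showed that minimum-norm two-layer ReLU networks do much worse. For the parity of all $d$ bits, these networks fail with $o(d^2/\sqrt{\log d})$ samples, and they succeed, after clipping, with $\omega(d^3)$ samples. This leaves the following question: \textbf{How many samples does a minimum-norm network need to learn a parity, and how does the answer depend on depth?}

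In this paper we answer the question for networks in which one ReLU layer is preceded by any number of linear layers. All of these networks represent the same functions, so any difference in sample complexity is due to the cost alone. At depth $L=2$ the answer for a parity of $k$ bits is $\Theta(dk^2)$, which closes the gap. At any fixed depth it is $\widetilde\Theta(dk^{2/(L-1)}+k^2)$. For $k=d$ the results are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Depth & $L=2$ & fixed $L\ge3$ & $3\le L=o(\log d)$ & $L\ge 2+\log_2 d$\\
\midrule
Samples & $\Theta(d^3)$ & $\widetilde\Theta(d^2)$ & $d^{2\pm o(1)}$ & $\widetilde\Theta(d)$\\
\bottomrule
\end{tabular}
\end{center}

We obtain the fixed-depth rates from a law that holds target by target. If approximating a Boolean function has normalized cost $B$, polynomial in $d$, then weight decay needs about $dB^{2/(L-1)}+B^2$ samples to learn it, and that many suffice. The two terms come from two ways to memorize. A network can choose a subspace that depends on the labels. It can also project onto a fixed subspace of very low dimension and store the labels in its ReLU layer. Depth quickly makes the first way expensive, but it affects the second only slowly.

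\subsection{Related work}

The closest work is \citet{ardeshir2023}. It studies the $\mathcal R$-norm, which is the two-layer representation cost with a free linear term \citep{savarese2019,ongie2020}. For parities of $k$ bits it proves that about $dk/\sqrt{\log d}$ samples are necessary and that $O(dk^2)$ suffice. The authors relate the gap to a question of \citet{bubeck2021} on Lipschitz constants of interpolating networks. Our proof does not go through that question. They also show that a parity has $\mathcal R$-norm $\Theta(k)$, while a ridge function computing it needs norm of order $k^{3/2}$. We use two of their ideas: comparing the cost of memorizing with the cost of approximating the target, and averaging ReLU units over sign patterns. \citet{parkinson2024} use the same comparison to separate networks with one and two ReLU layers.

\citet{bubeck2020} approximately memorize generic data with a two-layer network whose total weight, in our scaling, is $\sqrt{n/d}$ up to logarithmic factors. That bound already points to the rate $dk^2$. As in their work and in \citet{daniely2020}, we perturb random features in the direction of a label-weighted sum of the inputs. Our construction interpolates exactly, has no logarithmic loss at depth two, and controls the dimension spanned by the weights, which is what matters at larger depth. Our second construction uses the Fourier bound of \citet{barron1993}.

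\citet{ongie2022} express the cost of a ReLU network with linear layers through rescalings and a Schatten quasi-norm. Lemma~\ref{lem:structure} is a form of their argument. \citet{parkinson2023} show that this cost favors functions that vary in few directions, and they report experiments in which linear layers improve generalization. We are not aware of earlier matching upper and lower sample complexity bounds for parities in this family. Our upper bound at depth two is the standard one \citep{neyshabur2015,bach2017}. At larger depth we apply Maurey's sampling argument \citep{pisier1981} separately at each scale of the singular values.

\subsection{Notation}

We write $\Omega=\{\pm1\}^d$, $[t]_+=\max\{t,0\}$ and $\clip(t)=\max\{-1,\min\{1,t\}\}$. The norm $\|\cdot\|$ is Euclidean, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values of $A$, extended by zeros. For $S\subseteq[d]$, the parity on $S$ is $\chi_S(x)=\prod_{i\in S}x_i$. Logarithms are natural unless a base is shown, and $\widetilde\Theta$ hides powers of $\log d$. An event holds \emph{with high probability} if its probability tends to one as $d\to\infty$, uniformly over the sample sizes and targets allowed in the statement.

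\section{Definitions}

For $L\ge2$, a depth-$L$ network and its cost are
\begin{equation}
h_\theta(x)=a^\T[W_{L-1}\cdots W_1x+b]_++c,
\qquad
C_L(\theta)=\frac1L\Big(\|a\|^2+\sum_{l=1}^{L-1}\|W_l\|_F^2\Big).
\end{equation}
The widths are finite but unrestricted, and the biases $b,c$ are not penalized. For $f:\Omega\to\R$, define the representation cost and the \emph{normalized cost} by
\begin{equation}
R_L(f)=\inf\{C_L(\theta):h_\theta=f\text{ on }\Omega\},
\qquad
\rho_L(f)=R_L(f)^{L/2}.
\end{equation}
The normalization gives $\rho_L(tf)=|t|\rho_L(f)$. For an expression
\begin{equation}\label{eq:shallow}
f(x)=c+\sum_ja_j[w_j^\T x+b_j]_+,
\end{equation}
we call $\sum_j|a_j|\|w_j\|$ its \emph{path norm} and $\dim\operatorname{span}\{w_j\}$ its \emph{dimension}. Rescaling each unit shows that $\rho_2(f)$ is the infimum of the path norms of all expressions for $f$ \citep{neyshabur2015}.

The training inputs $x_1,\dots,x_n$ are independent and uniform on $\Omega$. The \emph{interpolation cost} of labels $y\in\R^n$ is
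\begin{equation}
I_L(y)=\inf\{\rho_L(f):f(x_i)=y_i\text{ for all }i\}.
\end{equation}
Adding training points can only increase it. A \emph{minimum-cost interpolant} is a network that minimizes $C_L$ among those fitting all labels.\footnote{One exists. Carath\'eodory's theorem reduces the ReLU layer to $n+1$ units, the linear layers need width at most $d$, and the biases can be confined to a bounded set without changing the fit. Compactness then applies.} A \emph{weight decay solution} is either a minimum-cost interpolant or a global minimizer of
\begin{equation}\label{eq:wd}
\frac1n\sum_{i=1}^n\operatorname{loss}(h_\theta(x_i),y_i)+\lambda C_L(\theta).
\end{equation}
Here $\lambda>0$ may depend on the data, and the loss is any nonnegative function with $\operatorname{loss}(t,t)=0$. Comparing with interpolating networks shows that every weight decay solution $\hat f$ satisfies
\begin{equation}\label{eq:below}
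\rho_L(\hat f)\le I_L(y).
\end{equation}

When the labels are $y_i=F(x_i)$ for a target $F:\Omega\to\{\pm1\}$, we measure error by
\[
\Err(f)=\E_x\big(\clip f(x)-F(x)\big)^2,
\]
where $x$ is uniform. This is an upper bound on the classification error. We write $\widehat\Err(f)$ for the corresponding training average. \textit{Our aim is to find, for each target and depth, the sample size at which weight decay solutions begin to have small error.}

\section{Bounding the Interpolation Cost}\label{sec:cost}

By \eqref{eq:below}, a cheap way to memorize the sample limits every weight decay solution. This section constructs such memorizing networks. The proofs are in Appendix~\ref{app:cost}.

We first record how linear layers charge for dimension.

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{enumerate}
\item[(a)] If $f$ has an expression with path norm at most $V$ and dimension at most $r$, then $\rho_L(f)\le r^{(L-2)/2}V$ for every $L\ge2$.
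\item[(b)] If $L\ge3$ and $\rho_L(f)<B$, then $f$ has an expression \eqref{eq:shallow} with $w_j=A^\T u_j$, where
\[
\|u_j\|\le1,\qquad \sum_j|a_j|\le B,\qquad \sum_i\sigma_i(A)^{2/(L-2)}\le1.
\]
In particular, $\sigma_i(A)\le i^{-(L-2)/2}$, $\|A\|_F\le1$ and $\rho_2(f)\le\rho_L(f)$.
\end{enumerate}
\end{lemma}

We therefore look for interpolants that have both small path norm and small dimension. The next theorem gives three of them. It allows the labels to be chosen after the inputs are drawn.

\begin{theorem}\label{thm:memo}
Fix $\kappa\ge1$. There are an absolute constant $c_0>0$ and a constant $C=C(\kappa)$ such that, with high probability, the following hold for all $L\ge2$ and all $y\in[-1,1]^n$ simultaneously.
\begin{enumerate}
\item[(a)] If $n\le c_0d$, then $I_L(y)\le2\sqrt{n/d}$.
\item[(b)] If $d\le n\le d^\kappa$, then $I_L(y)\le750\,r^{(L+1)/2}n^{1/2+6/r}$ for every integer $r\ge1$.
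\item[(c)] If $d\le n\le d^\kappa$, then $I_L(y)\le\big(C(n/d)\log^7d\big)^{(L-1)/2}$.
\end{enumerate}
\end{theorem}

Part (a) is linear interpolation. Part (b) maps the inputs to a small grid in $\R^r$ and expands the labels in a Fourier series there. Part (c) uses about $n/d$ products of a short parity with a linear function. Each product is computed by ReLU units, provided the linear function stays within a prescribed range.

Making this range wide enough for every training point costs logarithmic factors. At depth two we can avoid that loss by allowing a constant fraction of the products to leave the range. We show that their only net effect, up to a negligible error, is to multiply all labels by the same number.

\begin{theorem}\label{thm:sharp}
Fix $\kappa\ge1$. There is $C=C(\kappa)$ such that for every target $F:\Omega\to\{\pm1\}$ and every $n\le d^\kappa$, the labels $y_i=F(x_i)$ satisfy, with high probability,
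\[
I_2(y)\le C\sqrt{n/d}.
\]
\end{theorem}

To read these bounds in terms of sample size, define
\begin{equation}
N_L(B)=dB^{2/(L-1)}+B^2.
\end{equation}

\begin{corollary}\label{cor:invert}
Fix $L\ge2$ and $\kappa\ge1$. If $1\le B\le d^\kappa$ and $n\le N_L(B)/\log^{L+7}d$, then with high probability $\sup_{y\in[-1,1]^n}I_L(y)=o(B)$.
\end{corollary}

\section{Sample Complexity of Weight Decay Solutions}\label{sec:sample}

We now show that $N_L(B)$ is also the sample size beyond which networks of normalized cost $B$ cannot overfit. The proofs are in Appendix~\ref{app:sample}.

\subsection{Networks of bounded cost}

The set $\{f:\rho_L(f)\le B\}$ contains every single unit of path norm $B$ and lies inside $\{f:\rho_2(f)\le B\}$. Its closed convex hull is therefore the same at every depth. An argument that passes to the convex hull, such as the usual Rademacher bound, cannot detect the linear layers. We count parameters instead. The leading singular directions of the matrix $A$ in Lemma~\ref{lem:structure} are shared by all units, so they need to be described only once. The other directions contribute little, so a few sampled units account for them.

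\begin{theorem}\label{thm:uc}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $B\ge1$, $\epsilon\in(0,1)$, and let $F:\Omega\to\{\pm1\}$ be any target. Suppose that
\[
n\ge
\begin{cases}
C\epsilon^{-2}dB^2, & L=2,\\[2pt]
C\epsilon^{-4}\big(dB^{2/(L-1)}+2^{-L}B^2+B^{2/3}\big)\log^4(Bd/\epsilon), & L\ge3.
\end{cases}
\]
Then, with probability at least $1-Ce^{-cd}$, every $f$ with $\rho_L(f)\le B$ satisfies $|\Err(f)-\widehat\Err(f)|\le\epsilon$.
\end{theorem}

\subsection{Arbitrary targets}

Together with \S\ref{sec:cost}, this determines the sample complexity of each individual target from the cost of approximating it.

\begin{theorem}\label{thm:every}
Fix $L\ge2$, $\kappa\ge1$ and $\epsilon\in(0,1)$. For a target $F:\Omega\to\{\pm1\}$, let
\[
B=\inf\{\rho_L(f):\Err(f)\le\epsilon\},
\]
and suppose that $1\le B\le d^\kappa$. The following hold with high probability.
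\begin{enumerate}
\item[(a)] If $n\le N_L(B)/\log^{L+7}d$, then every weight decay solution has $\Err>\epsilon$.
\item[(b)] If $n\ge N_L(B)\log^5d$, then every minimizer of $\widehat\Err(h_\theta)+\epsilon B^{-2/L}C_L(\theta)$ has $\Err\le3\epsilon$.
\end{enumerate}
For $L=2$, the two conditions may be replaced by $n\le c(\kappa)\,dB^2$ and $n\ge C\epsilon^{-2}dB^2$.
\end{theorem}

The classical bound of order $dB^2$ for two-layer networks is thus tight for every such target, and not only for the worst one. Weight decay cannot exploit any further structure that the target has.

\section{Learning Parities}\label{sec:parity}

In this section the target is $F=\chi_S$, where $|S|=k$ and $2\le k\le d$. The proofs are in Appendix~\ref{app:parity}.

\subsection{The cost of a parity}

A function of cost much less than $k$ cannot approximate $\chi_S$. The first inequality below is due, up to constants, to \citet{ardeshir2023}. We give a short proof that also covers clipping.

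\begin{lemma}\label{lem:hard}
For every $f:\Omega\to\R$ and $v\in\R^d$, the function $f_v(x)=f(x)+v^\T x$ satisfies
\[
\E(f_v-\chi_S)^2\ge1-\frac{4\rho_2(f)}k,
\qquad
\Err(f_v)\ge\frac14-\frac{\rho_2(f)}k.
\]
\end{lemma}

A cost of about $k$ is enough to fit a polynomial-size sample at any depth. Fitting the whole cube is more expensive once there is a linear layer.

\begin{proposition}\label{prop:paritycost}
\leavevmode
\begin{enumerate}
\item[(a)] $\rho_2(\chi_S)\le8k$.
\item[(b)] If $n\ge3$, then with probability at least $1-2/n$ we have $I_L(y)\le6k\sqrt{\log n}$ for every $L\ge2$.
\item[(c)] For every $L\ge3$ we have $k^{3/2}/30\le\rho_L(\chi_S)\le4k^{3/2}$. The upper bound is achieved by a function of $\sum_{i\in S}x_i$ alone.
\end{enumerate}
\end{proposition}

Part (a) is also due to \citet{ardeshir2023}, who showed that ridge functions are suboptimal at depth two by a factor of order $\sqrt k$. Part (c) shows that one linear layer reduces this factor to a constant.

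\subsection{Two-layer networks}

The next theorem closes the gap between $dk$ and $dk^2$.

\begin{theorem}\label{thm:two}
Let $L=2$. There is an absolute constant $C$ such that, for every $n$, with high probability every minimum-cost interpolant $\hat f$ satisfies
\begin{equation}\label{eq:two}
\frac14-C\sqrt{\frac{n}{dk^2}}\ \le\ \Err(\hat f)\ \le\ C\sqrt{\frac{dk^2}{n}},
\qquad\qquad
\E(\hat f-\chi_S)^2\ \ge\ 1-C\sqrt{\frac{n}{dk^2}}.
\end{equation}
The two lower bounds hold for every weight decay solution. All three bounds remain true if the network has an additional unpenalized term $v^\T x$.
\end{theorem}

The last sentence covers $\mathcal R$-norm interpolation. Allowing infinite width changes nothing, because on the finite set $\Omega$ an infinite-width network agrees with a finite one of no larger path norm.

\subsection{Networks with linear layers}

We say that learning \emph{fails} if, with high probability, every weight decay solution has $\Err(\hat f)\ge1/4-o(1)$ and $\E(\hat f-\chi_S)^2\ge1-o(1)$. We say that it \emph{succeeds} if, with high probability, every minimum-cost interpolant has $\Err(\hat f)=o(1)$.

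\begin{theorem}\label{thm:deep}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $L\ge3$. Learning fails if $n\le(dk^{2/(L-1)}+k^2)/\log^{L+7}d$. It succeeds if $n\ge(dk^{2/(L-1)}+k^2)\log^6d$.
\item[(b)] Let $k=d$ and $3\le L=o(\log d)$. Learning fails if $n\le d^{2-\eta}$ for a fixed $\eta>0$. It succeeds if $n\ge d^2\log^6d$.
\item[(c)] Let $L\ge2+\log_2k$. Learning fails if $n=o(d)$. It succeeds if $n\ge d\log^6d$.
\end{enumerate}
\end{theorem}

For example, let $k=d^\alpha$ with $0<\alpha\le1$. At fixed depth, the sample complexity has exponent $\max\{1+2\alpha/(L-1),\,2\alpha\}$. If $\alpha\le1/2$, every additional layer lowers the exponent. If $\alpha>1/2$, only finitely many layers do.

\section{Discussion}

For these networks, weight decay starts to learn a target when memorizing the sample becomes as expensive as approximating the target. We have located this point up to constants at depth two, and up to logarithmic factors at every fixed depth. For parities, the known two-layer upper bound is the correct rate. Linear layers improve it polynomially without changing the functions that the network can compute.

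The results have several limits. For $L\ge3$ we have not optimized the logarithmic factors. We have not found the exponent when $L$ is a small constant multiple of $\log d$. The lower bounds concern real-valued predictions, clipped or not, and do not rule out that the sign of a very small output is informative. Finally, all statements are about global minimizers. Gradient methods need not reach these and may have a different sample complexity.

\appendix

\section{Proofs of Results in Section 3}\label{app:cost}

Throughout this appendix, $\ell=\log d$, $\nu=n/d$, and $d$ is large in terms of $\kappa$. Implied constants may depend on $\kappa$. The symbols $\xi_j,\xi_j'$ denote independent uniform signs. We use Khintchine's inequality in the form $\|\sum_j\alpha_j\xi_j\|_{L^p}\le\sqrt p\,\|\alpha\|$ for $p\ge2$. We also use the following fact \citep[Theorem 4.6.1]{vershynin2018}. If $X$ is an $N\times q$ matrix of independent uniform signs, then with probability at least $1-2e^{-t^2}$,
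\begin{equation}\label{eq:rmt}
\sqrt N-C(\sqrt q+t)\le\sigma_q(X)\le\sigma_1(X)\le\sqrt N+C(\sqrt q+t).
\end{equation}

\subsection{Proof of Lemma \ref{lem:structure}}

(a) We may assume that $L\ge3$ and that $V>0$ and $r\ge1$ are the exact path norm and dimension. Let the rows of $U\in\R^{r\times d}$ be an orthonormal basis for the span of the $w_j$. Take $W_1=tU$ and $W_l=tI_r$ for $2\le l\le L-2$. Give $W_{L-1}$ the rows $t^{-(L-2)}Uw_j$, and then rescale each unit so that its incoming and outgoing weights have equal norm. This gives
\[
LC_L=(L-2)rt^2+2Vt^{-(L-2)}.
\]
With $t^L=V/r$ we obtain $C_L=rt^2$, so $C_L^{L/2}=r^{(L-2)/2}V$.

(b) Take a network for $f$ with $C_L^{L/2}<B$. Let $A_0=W_{L-2}\cdots W_1$ and $\Sigma=\sum_i\sigma_i(A_0)^{2/(L-2)}$. Let $u_j$ be the rows of $W_{L-1}$, and let $V=\sum_j|a_j|\|u_j\|$. If $\Sigma=0$, then $f$ is constant and there is nothing to prove. The variational formula for Schatten quasi-norms \citep[Corollary 3]{shang2020} gives $\sum_{l\le L-2}\|W_l\|_F^2\ge(L-2)\Sigma$. As in \citet{ongie2022}, the weighted AM--GM inequality now yields
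\[
C_L\ge\frac{(L-2)\Sigma+2V}{L}\ge\big(\Sigma^{(L-2)/2}V\big)^{2/L}.
\]
Set $A=A_0/\Sigma^{(L-2)/2}$, absorb the units with $u_j=0$ into $c$, normalize the other $u_j$, and adjust $a_j,b_j$ by homogeneity. The new outer weights have $\ell^1$ norm $\Sigma^{(L-2)/2}V<B$.

The last assertions follow from $i\,\sigma_i(A)^{2/(L-2)}\le1$, from $2/(L-2)\le2$, and from $\|A^\T u_j\|\le1$. \qed

\subsection{Proof of Theorem \ref{thm:memo}(a) and (b)}

(a) Apply \eqref{eq:rmt} to the $d\times n$ matrix with columns $x_i$. If $c_0$ is small enough, its least singular value is at least $\sqrt d/2$ with high probability. So for every $y\in[-1,1]^n$ there is $w$ with $w^\T x_i=y_i$ and $\|w\|\le2\sqrt{n/d}$. On $\Omega$ we have $w^\T x=[w^\T x+b]_+-b$ for large $b$. Apply Lemma~\ref{lem:structure}(a) with $r=1$.

Part (b) follows from Lemma~\ref{lem:structure}(a) and the next lemma.

\begin{lemma}\label{lem:hash}
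Let $d\le n\le d^\kappa$. With probability at least $1-1/n$, for every $y\in\R^n$ and every integer $r\ge1$, some expression of dimension at most $r$ and path norm at most $750\,r^{3/2}n^{6/r}\|y\|$ interpolates $y$.
\end{lemma}

\begin{proof}
Let $q=\lceil3\log_2n\rceil\le d$. With probability at least $1-n^22^{-q}\ge1-1/n$, the inputs are distinct on their first $q$ coordinates. Split these coordinates into $r$ groups, possibly empty, of size at most $\lceil q/r\rceil$. Put $Q=2^{\lceil q/r\rceil}$, so that $Q^2\le16n^{6/r}$. Reading each group as a binary integer defines an affine map $z:\Omega\to\{0,\dots,Q-1\}^r$ that is injective on the sample. The gradients of its coordinates are orthogonal and have norm at most $Q$.

Define $g:\mathbb Z_Q^r\to\R$ to be $y_i$ at $z(x_i)$ and zero elsewhere. Fourier inversion gives
\[
g(z)=\sum_{\omega\in\{0,\dots,Q-1\}^r}|\hat g(\omega)|\cos\big(2\pi\,\omega^\T z/Q+\varphi_\omega\big).
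\]
By Parseval's identity and Cauchy--Schwarz, $\sum_\omega|\hat g(\omega)|\le\|y\|$.

The affine function $t(x)=\omega^\T z(x)/Q$ takes finitely many values, all in $[0,rQ]$, and its gradient has norm at most $\sqrt r\,Q$. Interpolate $\cos(2\pi t+\varphi_\omega)$ linearly between these values. The first slope is at most $2\pi$ in absolute value, and the absolute changes of slope sum to at most $4\pi^2rQ$. Each cosine therefore has an expression on $\Omega$ with path norm at most $46\,r^{3/2}Q^2$. All weights lie in the span of the $r$ gradients of $z$. Summing over $\omega$ proves the lemma.
\end{proof}

\subsection{Multiplying a linear function by a parity}\label{app:gate}

Let $m\ge3$ be odd, and define
\[
\beta=\E\big[\xi_1\cdots\xi_m\mathbf 1\{\xi_1+\dots+\xi_m>0\}\big],
\qquad
\tau(t)=\frac1\beta\,\E\big[\xi_1\cdots\xi_m\,[t+\xi_1+\dots+\xi_m]_+\big].
\]
The identity $\sum_{j\le s}(-1)^j\binom mj=(-1)^s\binom{m-1}{s}$ gives $|\beta|=2^{-m}\binom{m-1}{(m-1)/2}\ge1/(4\sqrt m)$.

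The product $\xi_1\cdots\xi_m$ is orthogonal to affine functions of $\xi$. Hence $\tau$ vanishes for $|t|\ge m$, and $[\,\cdot\,]_+$ may be replaced by $|\cdot|/2$ in its definition. Substituting $-\xi$ for $\xi$ then shows that $\tau$ is odd. Since $\sum_l\xi_l$ is an odd integer, $\tau$ has slope one on $(-1,1)$. So $\tau(t)=t$ for $|t|\le1$.

For $M>0$, let $\psi(t)=M\tau(t/M)$. This function is odd and equals $t$ on $[-M,M]$. For a tuple $J=(j_1,\dots,j_m)\in[d]^m$, write $\chi_J(x)=x_{j_1}\cdots x_{j_m}$.

\begin{lemma}\label{lem:gate}
For every $v\in\R^d$, the function $x\mapsto\psi(\chi_J(x)\,v^\T x)$ on $\Omega$ has an expression with dimension at most $m+1$ and path norm at most $4\sqrt m\,(\|v\|+M\sqrt m)$.
\end{lemma}

\begin{proof}
Substituting $\xi_lx_{j_l}$ for $\xi_l$ gives
\[
\frac1\beta\,\E_\xi\Big[\xi_1\cdots\xi_m\Big[v^\T x+M\sum_l\xi_lx_{j_l}\Big]_+\Big]
=\chi_J(x)\,\psi(v^\T x)=\psi\big(\chi_J(x)\,v^\T x\big).
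\]
The left side is a finite sum of units with weights $v+M\sum_l\xi_le_{j_l}$. The bound on the path norm follows from $\E\|\sum_l\xi_le_{j_l}\|^2=m$.
\end{proof}

Given $y\in[-1,1]^n$, define
\[
v_J=\frac1d\sum_{j=1}^ny_j\chi_J(x_j)\,x_j,
\qquad
g_J(x)=\psi\big(\chi_J(x)\,v_J^\T x\big).
\]
At a training input,
\begin{equation}\label{eq:signal}
g_J(x_i)=\psi(y_i+Z_{J,i}),
\qquad
Z_{J,i}=\chi_J(x_i)\sum_{j\ne i}\frac{y_j\,x_i^\T x_j}{d}\,\chi_J(x_j).
\end{equation}
By Hoeffding's inequality, with high probability
\begin{equation}\label{eq:orth}
|x_i^\T x_j|\le\ell\sqrt d\qquad\text{for all }i\ne j.
\end{equation}
Let $J$ be uniform on $[d]^m$. If \eqref{eq:orth} holds and $m\ge2\kappa+1$, then
\begin{equation}\label{eq:vnorm}
\E_J\|v_J\|^2=\frac1d\sum_{i,j}y_iy_j\Big(\frac{x_i^\T x_j}{d}\Big)^{m+1}
\le\nu\big(1+n(\ell/\sqrt d)^{m+1}\big)\le2\nu.
\end{equation}

\subsection{Proof of Theorem \ref{thm:memo}(c)}

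Let $p=2\lceil\log n\rceil$, and let $m$ be the least odd integer with $m\ge p\log_2n$. Set
\[
M=1+2e^2\ell\sqrt{p\nu},\qquad H=\lceil64pM^2\rceil.
\]
Then $m=O(\ell^2)$, $M=O(\ell^{3/2}\sqrt\nu)$ and $H=O(\ell^4\nu)$. In particular $H\le n$.

With probability at least $1-2(n+1)^pe^{-d/8}$, every nonempty $U\subseteq[n]$ with $|U|\le p$ satisfies $|\frac1d\sum_{s=1}^d\prod_{j\in U}(x_j)_s|\le\frac12$. For all such $U$ it follows that
\begin{equation}\label{eq:bias}
\Big|\E_J\prod_{j\in U}\chi_J(x_j)\Big|\le2^{-m}\le n^{-p}.
\end{equation}
Fix inputs for which \eqref{eq:orth}, \eqref{eq:bias} and the conclusion of Lemma~\ref{lem:hash} hold. None of these conditions involves the labels.

\emph{Halving the residual.} Let $y\in[-1,1]^n$. The coefficients $y_jx_i^\T x_j/d$ in \eqref{eq:signal} are at most one in absolute value, and their Euclidean norm is at most $\ell\sqrt\nu$. Expand $\E_JZ_{J,i}^p$. The terms in which every index occurs an even number of times are the same as for independent signs. By \eqref{eq:bias}, the other terms contribute at most one in total. Khintchine's inequality and \eqref{eq:bias} therefore give
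\[
\|Z_{J,i}\|_{L^p}\le2\ell\sqrt{p\nu},
\qquad
|\E_JZ_{J,i}|\le n^{1-p}\le\tfrac14.
\]
Draw $J_1,\dots,J_H$ independently. By symmetrization, Khintchine's inequality and the triangle inequality in $L^{p/2}$,
\[
\Big\|\frac1H\sum_{s=1}^H\big(Z_{J_s,i}-\E_JZ_{J,i}\big)\Big\|_{L^p}
\le2\sqrt{p/H}\,\|Z_{J,i}\|_{L^p}\le\frac1{4e^2}.
\]
A random variable exceeds $e^2$ times its $L^p$ norm in absolute value with probability at most $e^{-2p}\le n^{-4}$. Take a union bound, and apply Markov's inequality with \eqref{eq:vnorm}. This shows that some choice of the tuples satisfies, for all $s$ and $i$,
\[
|Z_{J_s,i}|\le M-1,\qquad
\Big|\frac1H\sum_sZ_{J_s,i}\Big|\le\frac12,\qquad
\frac1H\sum_s\|v_{J_s}\|\le3\sqrt\nu.
\]
Let $g=\frac1H\sum_sg_{J_s}$. Every argument of $\psi$ in \eqref{eq:signal} lies in $[-M,M]$, so $|g(x_i)-y_i|\le1/2$ for all $i$. By Lemma~\ref{lem:gate}, $g$ has path norm $O(mM)=O(\ell^{7/2}\sqrt\nu)$ and dimension at most $H(m+1)=O(\ell^6\nu)$.

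\emph{Exact interpolation.} Apply this step $\lceil\log_2n\rceil$ times, each time to the rescaled residual. The path norms sum geometrically and the dimensions add. The final residual has entries at most $1/n$. Lemma~\ref{lem:hash} with $r=\lceil\log n\rceil$ interpolates it with path norm $O(\ell^{3/2})$ and dimension $O(\ell)$.

Altogether, $y$ has an interpolant of dimension at most $D$ and path norm at most $\sqrt D$, where $D=C\nu\ell^7$. Lemma~\ref{lem:structure}(a) gives $I_L(y)\le D^{(L-1)/2}$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The case $n\le c_0d$ is Theorem~\ref{thm:memo}(a). The case $c_0d<n<d$ follows from the case $n=d$ by adding samples. So assume $d\le n\le d^\kappa$.

We use \S\ref{app:gate} with a \emph{constant} odd $m\ge24\kappa+3$ and with $M=K\sqrt\nu$. The constant $K=K(m)\ge2$ is chosen in Step 2. Let $g=\E_Jg_J$ be the average over all $J\in[d]^m$. By Lemma~\ref{lem:gate} and \eqref{eq:vnorm}, with high probability $g$ has path norm $O(\sqrt\nu)$. We show that $g$ is very close to a constant multiple of the labels on the sample.

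Fix $i$ and condition on $x_i$. For $j\ne i$, put
\[
\alpha_j=y_iy_j\,x_i^\T x_j/d,\qquad \zeta_j^J=\chi_J(x_i)\chi_J(x_j).
\]
Since $\psi$ is odd and $y_i=\pm1$, equation \eqref{eq:signal} gives
\[
y_ig(x_i)=\E_J\,\psi\Big(1+\sum_{j\ne i}\alpha_j\zeta_j^J\Big).
\]
We compare this with $\Gamma_i=\E_\xi\,\psi(1+\sum_{j\ne i}\alpha_j\xi_j)$, which is a function of $\alpha$ alone.

\emph{Step 1: replacing parities by independent signs.} For every $U\subseteq[d]$, orthogonality of parities and Khintchine's inequality give
\begin{equation}\label{eq:atom}
\Pr_J[\chi_J=\chi_U]=\E_x\Big[\chi_U(x)\Big(\frac1d\sum_{s=1}^dx_s\Big)^m\Big]\le(m/d)^{m/2}=:\delta.
\end{equation}
Let $J'$ be an independent copy of $J$, and let $JJ'$ be their concatenation. Conditioning on $J'$ shows that \eqref{eq:atom} also holds for $JJ'$.

Consider one sample $j\ne i$. The variable $\alpha_j$ is a function of $x_j$ and takes at most $d+1$ values. For each value $t$, let $q_t(J)=\E[\mathbf 1\{\alpha_j=t\}\zeta_j^J]$. For fixed $J,J'$ and signs $s,s'$,
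\[
\Pr\big[\alpha_j=t,\ \zeta_j^J=s,\ \zeta_j^{J'}=s'\big]
=\tfrac14\big(\Pr[\alpha_j=t]+s\,q_t(J)+s'q_t(J')+ss'q_t(JJ')\big).
\]
So the total variation distance between $(\alpha_j,\zeta_j^J,\zeta_j^{J'})$ and $(\alpha_j,\xi_j,\xi_j')$ is at most
\[
\tfrac12\sum_t\big(|q_t(J)|+|q_t(J')|+|q_t(JJ')|\big).
\]
Up to sign, $q_t(J)$ is a Fourier coefficient of the indicator of $\{\alpha_j=t\}$. Parseval's identity and \eqref{eq:atom} give $\E_Jq_t(J)^2\le\delta\Pr[\alpha_j=t]$, and likewise for $JJ'$. By Cauchy--Schwarz, the average of the distance over $J,J'$ is at most $\frac32\sqrt{(d+1)\delta}$.

The samples $j\ne i$ are independent given $x_i$. Hence the distance between the two joint laws of all these triples is on average at most
\[
\tfrac32\,n\sqrt{d+1}\,(m/d)^{m/4}\le n^{-5}.
\]
Now write
\[
\E\big(y_ig(x_i)-\Gamma_i\big)^2
=\E_{J,J'}\,\E\Big[\big(\psi(1+\alpha^\T\zeta^J)-\Gamma_i\big)\big(\psi(1+\alpha^\T\zeta^{J'})-\Gamma_i\big)\Big].
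\]
With $\xi,\xi'$ in place of $\zeta^J,\zeta^{J'}$, the inner expectation is zero, because the two factors are then independent and centered given $\alpha$. The integrand is bounded by $4\|\psi\|_\infty^2=O(n)$. The left side is therefore $O(n^{-4})$. By Markov's inequality and a union bound, with high probability
\begin{equation}\label{eq:step1}
|y_ig(x_i)-\Gamma_i|\le1/n\qquad\text{for all }i.
\end{equation}

\emph{Step 2: the $\Gamma_i$ are nearly equal.} Given the sample, $Y=\sum_{j\ne i}\alpha_j\xi_j$ is symmetric. Since $\psi$ is odd, $\Gamma_i=\E_\xi h(Y)$, where
\[
h(t)=\frac{\psi(t+1)-\psi(t-1)}2=\frac12\int_{-1}^1\tau'\Big(\frac{t+s}M\Big)\,ds.
\]
The supremum norm and total variation of $h$ are at most those of $\tau'$, which depend only on $m$. Also $h=1$ on $[-M+1,M-1]$. Let $G$ be a standard Gaussian and $\gamma=\E h(\sqrt\nu\,G)$. Since $\nu\ge1$,
\[
\gamma\ge1-(1+\|\tau'\|_\infty)\Pr[|G|>K-1].
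\]
Choose $K$ so that $\gamma\ge1/2$.

Given $x_i$, the variables $d\alpha_j^2=(x_i^\T x_j)^2/d$ are independent, have mean one, and have bounded subexponential norm. By Bernstein's inequality, with high probability $\sum_{j\ne i}\alpha_j^2=\nu(1+O(\ell/\sqrt n))$ for every $i$. By \eqref{eq:orth}, $\max_j|\alpha_j|\le\ell/\sqrt d$.

The Berry--Esseen theorem now shows that the distribution functions of $Y$ and $\sqrt\nu\,G$ differ everywhere by $O(\ell/\sqrt n)$. Integrating by parts against $h$ gives $|\Gamma_i-\gamma|=O(\ell/\sqrt n)$. Together with \eqref{eq:step1},
\[
\max_i|y_i-g(x_i)/\gamma|=O(\ell/\sqrt n).
\]

\emph{Step 3: removing the residual.} Theorem~\ref{thm:memo}(c) holds for all labels simultaneously, so it applies to this residual. By homogeneity, the residual can be interpolated with path norm $O(\ell/\sqrt n)\cdot O(\ell^{7/2}\sqrt\nu)=o(\sqrt\nu)$. Adding that interpolant to $g/\gamma$ proves the theorem. \qed

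\subsection{Proof of Corollary \ref{cor:invert}}

Here constants may also depend on $L$. If $n\le d/\ell$, Theorem~\ref{thm:memo}(a) gives $I_L\le2/\sqrt\ell=o(B)$. Otherwise enlarge the sample to size $n'=\max\{n,d\}\le n\ell$. Then $d\le n'\le N_L(B)/\ell^{L+6}\le d^{2\kappa+2}$, and one of two cases holds.

If $n'\le2dB^{2/(L-1)}/\ell^{L+6}$, Theorem~\ref{thm:memo}(c) gives $I_L\le B\,(2C\ell^{1-L})^{(L-1)/2}=o(B)$.

If $n'\le2B^2/\ell^{L+6}$, Theorem~\ref{thm:memo}(b) with $r=\lceil\log n'\rceil$ gives $I_L=O(\ell^{(L+1)/2}\sqrt{n'})=o(B)$. \qed

\section{Proofs of Results in Section 4}\label{app:sample}

\subsection{Proof of Theorem \ref{thm:uc}}

All implied constants in this proof are absolute. Doubling $B$ only changes constants, so it suffices to treat $\rho_L(f)<B$. Write $f$ as in \eqref{eq:shallow} with $\|w_j\|\le1$ and $\sum_j|a_j|\le B$, using Lemma~\ref{lem:structure}(b) when $L\ge3$.

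We may assume $|b_j|\le\sqrt d$. A unit with smaller bias vanishes on $\Omega$, and a larger bias can be lowered to $\sqrt d$ by changing $c$. Then $|f-c|\le2B\sqrt d$. So we may also assume $|c|\le2B\sqrt d+1$, since this does not change $\clip f$. For $y=\pm1$, the loss $t\mapsto(\clip t-y)^2$ is $4$-Lipschitz and bounded by $4$.

\emph{The case $L=2$.} The affine functions $w^\T x+b$ with $\|w\|\le1$ and $|b|\le\sqrt d$ have Rademacher complexity at most $2\sqrt{d/n}$. The admissible constants $c$ have complexity $O(B\sqrt{d/n})$. Apply the contraction inequality \citep[Theorem 4.12]{ledoux1991} to the ReLU, take the absolutely convex hull, and apply contraction again to the loss. The loss class has complexity $O(B\sqrt{d/n})$. Symmetrization and the bounded differences inequality give
\[
\sup_f|\Err(f)-\widehat\Err(f)|=O\big(B\sqrt{d/n}\big)
\]
with probability at least $1-2e^{-d}$.

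\emph{The case $L\ge3$.} Let $\mu$ be the average of the uniform and empirical measures. By \eqref{eq:rmt}, with probability at least $1-2e^{-d}$,
\begin{equation}\label{eq:mu}
\|w^\T x\|_{L^2(\mu)}^2\le3\|w\|^2\qquad\text{for all }w\in\R^d.
\end{equation}
We construct a finite set of functions, independent of the sample, that approximates every $f$ in $L^2(\mu)$ whenever \eqref{eq:mu} holds.

Let $T\ge1$ be the integer with $B^{2/(L-1)}<2^T\le2B^{2/(L-1)}$. Let $v_1,\dots,v_d$ be the right singular vectors of $A$. For $1\le t\le T$, let $\Pi_t$ project onto the span of the first $\min\{2^t-1,d\}$ of them, and let $\Pi_{T+1}=I$. Then $f=f_0+f_1+\dots+f_T$, where
\begin{align*}
f_0(x)&=c+\sum_ja_j[(\Pi_1w_j)^\T x+b_j]_+,\\
f_t(x)&=\sum_ja_j\Big([(\Pi_{t+1}w_j)^\T x+b_j]_+-[(\Pi_tw_j)^\T x+b_j]_+\Big),\qquad1\le t\le T.
\end{align*}

First consider $f_0$. It equals $\phi(v_1^\T x)$, where $\phi$ is $B$-Lipschitz and $\phi'$ has total variation at most $B$. Let $m_0=\lceil(2B\sqrt d/\epsilon)^{1/2}\rceil$. Divide $[-\sqrt d,\sqrt d]$ into at most $2m_0$ intervals, each of length at most $2\sqrt d/m_0$, so that $\phi'$ varies by at most $B/m_0$ in the interior of each. Linear interpolation at the endpoints has uniform error at most $2B\sqrt d/m_0^2\le\epsilon$. It uses at most $2m_0$ units, with coefficients bounded by $2B$. Since $B^{1/2}d^{1/4}\le B^{2/3}+d$, we have $m_0=O(\epsilon^{-1}(B^{2/3}+d))$.

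Next let $t\ge1$. Since $w_j=A^\T u_j$,
\[
\|(\Pi_{t+1}-\Pi_t)w_j\|\le\sigma_{2^t}(A)\le2^{-t(L-2)/2}.
\]
By \eqref{eq:mu}, each difference of units in $f_t$ has squared $L^2(\mu)$ norm at most $3\cdot2^{-t(L-2)}$. Sample
\[
m_t=\big\lceil3B^22^{-t(L-2)}T^2/\epsilon^2\big\rceil
\]
indices $j$ independently, with probabilities proportional to $|a_j|$. Give each sampled difference the coefficient $\operatorname{sign}(a_j)\|a\|_1/m_t$. The sum is an unbiased estimate of $f_t$ whose expected squared $L^2(\mu)$ error is at most $(\epsilon/T)^2$. Fix an outcome with at most this error.

Adding these approximations gives a function within $2\epsilon$ of $f$ in $L^2(\mu)$. We count the real parameters that describe it.
\begin{itemize}
\item The leading singular vectors need at most $2^Td$.
\item The approximation of $f_0$ needs $O(m_0)$ more.
\item For $1\le t<T$, each sampled difference needs at most $2^{t+2}$: a coefficient, a bias, and the coordinates of $\Pi_{t+1}w_j$ in the leading singular vectors.
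\item For $t=T$, each sampled difference needs $O(d)$.
\end{itemize}
We have $2^t2^{-t(L-2)}\le8\cdot2^{-L}$ for $t\ge1$, and $B^22^{-T(L-2)}\le B^{2/(L-1)}$. The total is therefore
\[
P=O\Big(T^3\epsilon^{-2}\big(dB^{2/(L-1)}+2^{-L}B^2+B^{2/3}\big)\Big).
\]

After padding with zero terms, the form of the approximating formula depends only on $B,d,L,\epsilon$. It is built from sums, ReLUs and products of at most three parameters. The parameters, and their number $P$, are bounded by a fixed power of $Bd/\epsilon$. So rounding them to a grid of mesh $(\epsilon/(Bd))^{C}$, for a large absolute $C$, changes the function by at most $\epsilon$ on $\Omega$.

The rounded formulas form a set $\mathcal C$ that does not depend on the sample, with $\log|\mathcal C|=O(P\log(Bd/\epsilon))$. Every $f$ is within $3\epsilon$ of a member of $\mathcal C$ in $L^2(\mu)$, so their values of $\Err$ differ by $O(\epsilon)$, and so do their values of $\widehat\Err$. Since $T=O(\log(Bd/\epsilon))$, Hoeffding's inequality and a union bound give $|\Err-\widehat\Err|\le\epsilon$ on $\mathcal C$ with probability at least $1-2e^{-d}$ at the stated sample size. Rescaling $\epsilon$ by a constant completes the proof. \qed

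\subsection{Proof of Theorem \ref{thm:every}}

(a) Corollary~\ref{cor:invert} gives $I_L(y)<B$ with high probability. For $L=2$ and $n\le c(\kappa)dB^2$, the same follows from Theorem~\ref{thm:sharp}. By \eqref{eq:below}, every weight decay solution has $\rho_L(\hat f)<B$. The definition of $B$ then gives $\Err(\hat f)>\epsilon$.

(b) By Theorem~\ref{thm:uc}, with high probability $|\Err(f)-\widehat\Err(f)|\le\epsilon/4$ for all $f$ with $\rho_L(f)\le3^{L/2}B$. For $L=2$, this needs only $n\ge C\epsilon^{-2}dB^2$. Choose a network with $\Err\le\epsilon$ and $C_L\le\frac32B^{2/L}$. Its objective value is at most
\[
\epsilon+\tfrac14\epsilon+\tfrac32\epsilon=\tfrac{11}4\epsilon.
\]
So every minimizer has $\widehat\Err\le\frac{11}4\epsilon$ and $C_L\le3B^{2/L}$. The uniform bound applies to it and gives $\Err\le3\epsilon$. \qed

\section{Proofs of Results in Section 5}\label{app:parity}

Let $D_if(x)$ be half the difference between the values of $f$ at $x$ with the $i$th coordinate set to $+1$ and to $-1$. Consider a unit $\phi(x)=[w^\T x+b]_+$. It satisfies $|D_i\phi|\le|w_i|$. By convexity of the ReLU, it also satisfies
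\begin{equation}\label{eq:sign}
w_iw_j\,D_iD_j\phi(x)\ge0\qquad\text{for all }x\text{ and }i\ne j,
\end{equation}
and $D_iD_j\phi=0$ if $w_iw_j=0$.

\subsection{Proof of Lemma \ref{lem:hard}}

By \eqref{eq:sign}, $D_iD_j\phi$ has constant sign, so $\E|D_iD_j\phi|=|\E[x_ix_j\phi(x)]|$. Parseval's identity gives
\[
\sum_{i<j}\big(\E[x_ix_j\phi(x)]\big)^2\le\Var(\phi)\le\Var(w^\T x)=\|w\|^2.
\]
Let $\{i,j\}$ be a uniform pair in $S$, let $x$ be uniform, and put $\Delta=|D_iD_jf_v(x)|$. Affine terms do not contribute to $\Delta$. Apply Cauchy--Schwarz to each unit, sum over the units, and take the infimum over expressions for $f$. This gives
\[
\E\Delta\le\binom k2^{-1/2}\rho_2(f)\le\frac{2\rho_2(f)}k.
\]

Consider the four points obtained from $x$ by varying coordinates $i$ and $j$. The average of $\chi_Sf_v$ over them is $\pm\Delta$. Hence $|\E\chi_Sf_v|\le\E\Delta$, and
\[
\E(f_v-\chi_S)^2\ge1-2\,\E\chi_Sf_v\ge1-2\,\E\Delta.
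\]
Moreover, $\chi_Sf_v\le\Delta$ at one of the four points. The clipped squared error there is at least $[1-\Delta]_+^2\ge1-2\Delta$. So $\Err(f_v)\ge\frac14(1-2\,\E\Delta)$. \qed

\subsection{Proof of Proposition \ref{prop:paritycost}}

(a) Let $\Lambda(t)=[t+1]_+-2[t]_++[t-1]_+$. On the integers this is the indicator of zero. Take $t_0\in\{0,1\}$ with $t_0\equiv k\pmod2$. The product $\prod_{i\in S}\xi_i$ is determined by the sum $\sum_{i\in S}\xi_i$. Therefore
\[
\E_\xi\Big[\prod_{i\in S}\xi_i\cdot\Lambda\Big(\sum_{i\in S}\xi_ix_i-t_0\Big)\Big]
=\pm\Pr\Big[\sum_{i\in S}\xi_i=t_0\Big]\,\chi_S(x),
\]
with a sign that does not depend on $x$. The left side has path norm $4\sqrt k$, and the probability is at least $1/(2\sqrt k)$.

(b) As $s=\sum_{i\in S}x_i$ increases in steps of two, $\chi_S$ alternates in sign. Linear interpolation over the values with $|s|\le t$ gives an expression of dimension one and path norm at most $2(t+1)\sqrt k$. Take $t=2\sqrt{k\log n}$. By Hoeffding's inequality, every training input has $|s|\le t$ with probability at least $1-2/n$. Now apply Lemma~\ref{lem:structure}(a).

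(c) The upper bound is the same construction with $t=k$.

For the lower bound, suppose $\rho_L(\chi_S)<B$, and take the expression from Lemma~\ref{lem:structure}(b). Recall that $\|A\|_F\le1$. We use a distribution on $\Omega$ adapted to $A$. Let $G$ be a standard Gaussian vector and $z=\sqrt k\,A^\T G$. Given $G$, let $x\in\Omega$ have independent coordinates with means $\tanh z_j$. Put $p_j=1/\cosh^2z_j$, so that $e^{-z_j^2}\le p_j\le1$.

Fix a unit $\phi$ with weight $w=A^\T u$, where $\|u\|\le1$, and fix a coordinate $i$. The function $\Psi(G)=\E[D_i\phi(x)\mid G]$ is the multilinear extension of $D_i\phi$ evaluated at $\tanh z$. Hence $|\Psi|\le|w_i|$, and the derivative of $\Psi$ in direction $u$ is
\[
\partial_u\Psi(G)=\sqrt k\sum_{j\ne i}w_jp_j\,\E[D_jD_i\phi(x)\mid G].
\]
By \eqref{eq:sign}, all terms of this sum have the same sign, for every $G$. Gaussian integration by parts gives
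\[
\sqrt k\sum_{j\ne i}|w_j|\,\E\big[p_j|D_iD_j\phi(x)|\big]
=|\E\,\partial_u\Psi(G)|=\big|\E[(u^\T G)\Psi(G)]\big|\le|w_i|.
\]
It follows that
\[
\sum_{j\ne i:\ |w_j|\ge|w_i|}\E\big[p_ip_j|D_iD_j\phi(x)|\big]\le k^{-1/2}.
\]
This also holds when $w_i=0$, since then every term vanishes. Sum over $i\in S$. Every pair in $S$ is counted at least once, so
\[
\sum_{\{i,j\}\subseteq S}\E\big[p_ip_j|D_iD_j\phi(x)|\big]\le\sqrt k.
\]

Now $|D_iD_j\chi_S|=1$ for every pair in $S$. Summing over the units with weights $|a_j|$ gives $\sum_{\{i,j\}\subseteq S}\E[p_ip_j]\le B\sqrt k$. On the other hand, $\E\|z\|^2=k\|A\|_F^2\le k$, so a uniform pair in $S$ has $\E(z_i^2+z_j^2)\le2$. By Jensen's inequality, the average of $\E[p_ip_j]$ over pairs is at least $e^{-2}$. Thus
\[
B\ge\frac{e^{-2}}{\sqrt k}\binom k2\ge\frac{k^{3/2}}{4e^2}\ge\frac{k^{3/2}}{30}.
\]
This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:two}}

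The lower bounds are trivial for $n>d^3$ once $C\ge1$. For $n\le d^3$, Theorem~\ref{thm:sharp} with $\kappa=3$ and \eqref{eq:below} give $\rho_2(\hat f)=O(\sqrt{n/d})$ for every weight decay solution. Lemma~\ref{lem:hard} then gives both lower bounds.

The upper bound is trivial unless $n$ is a large multiple of $dk^2$. A minimum-cost interpolant has $\widehat\Err(\hat f)=0$, and $\rho_2(\hat f)\le8k$ by Proposition~\ref{prop:paritycost}(a). Apply Theorem~\ref{thm:uc} with $B=8k$ and with $\epsilon$ a suitable constant multiple of $\sqrt{dk^2/n}$.

With a free linear term, a solution has the form $\hat f(x)=g(x)+v^\T x$ with $\rho_2(g)\le I_2(y)$. Lemma~\ref{lem:hard} allows such a term, so the lower bounds are unchanged.

For the upper bound we must control $v$. Apply \eqref{eq:rmt} to the $n\times d$ matrix of inputs, and note that the sample mean has norm $O(\sqrt{d/n})$ with high probability. When $n$ is a large multiple of $d$, it follows that the centered empirical covariance has all eigenvalues in $[1/4,4]$. The empirical standard deviation of a unit $[w^\T x+b]_+$ is then at most $2\|w\|$, so that of $g$ is at most $16k$. Since $v^\T x_i=y_i-g(x_i)$, we get $\|v\|/2\le1+16k$. Hence $\rho_2(\hat f)\le8k+\|v\|=O(k)$, and Theorem~\ref{thm:uc} applies as before. \qed

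\subsection{Proof of Theorem \ref{thm:deep}}

\emph{Failure.} By \eqref{eq:below}, Lemma~\ref{lem:structure}(b) and Lemma~\ref{lem:hard}, it suffices to show that $I_L(y)=o(k)$ with high probability. In (a) this is Corollary~\ref{cor:invert} with $B=k$. In (c) it is Theorem~\ref{thm:memo}(a).

In (b) we may assume $\eta<1$ and, by adding samples, $n\ge d$. Fix an integer $r>24/\eta$. Since $L=o(\log d)$, we have $r^{(L+1)/2}=d^{o(1)}$. Theorem~\ref{thm:memo}(b) gives
\[
I_L(y)\le d^{(2-\eta)(1/2+6/r)+o(1)}\le d^{\,1-\eta/2+12/r+o(1)}=o(d).
\]

\emph{Success.} In all three cases $L\ge3$. Put $B=6k\sqrt{\log n}$. By Proposition~\ref{prop:paritycost}(b), with high probability every minimum-cost interpolant has $\rho_L(\hat f)\le B$. It also has $\widehat\Err(\hat f)=0$. Let
\[
N=dk^{2/(L-1)}+2^{-L}k^2+k^{2/3},
\]
so that $d\le N\le3d^2$.

Fix $\epsilon\in(0,1)$. For $n\ge d$, the sample size required by Theorem~\ref{thm:uc} is at most $C_\epsilon N\log^5n$, where $C_\epsilon$ does not depend on $L$. The function $n/\log^5n$ is eventually increasing. So for large $d$ the requirement is met by every $n\ge\frac16N\log^6d$, and then $\Err(\hat f)\le\epsilon$ with high probability.

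Finally, $N\le2(dk^{2/(L-1)}+k^2)$ in (a), $N\le3d^2$ in (b), and $N\le6d$ in (c). Each stated sample size is therefore large enough. Since $\epsilon$ was arbitrary, learning succeeds. \qed

\end{document}
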